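# Robust Stutter Bisimulation for Controller Synthesis with Disturbance: A Short Proof

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper gives a short proof of a theorem of Krook, Malik, Mohajerani, and Fabian: from states related by a *robust stutter bisimulation*, deadlock-free controllers can enforce the same formulas of linear temporal logic without the next operator. It follows that such a formula can be enforced on a transition system if and only if it can be enforced on the quotient system. The systems may be non-deterministic, infinite, and infinitely branching. The controller is constructed in finite rounds, each of which extends a simulated run of the given controller. One elementary lemma provides the rounds, so that fixpoints, transfinite induction, and a separate treatment of divergent paths are not needed.

## 1 Introduction

Controllers for *cyber-physical systems* are often synthesised from an *abstraction*, because the concrete model has too many states. Ideally, a specification can be enforced on the abstraction exactly when it can be enforced on the concrete model. For specifications in *Linear Temporal Logic without Next* ($\mathrm{LTL}_{\setminus\circ}$), the abstraction can ignore *stutter steps*, which leave the abstract state unchanged (Baier and Katoen, 2008).

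Mohajerani et al. (2021) obtain such abstractions for deterministic systems from *divergent stutter bisimulation*. Krook et al. (2022, 2024) introduce *robust stutter bisimulation* to cover systems with disturbance. Their proof, given in the 2022 preprint to which all comparisons below refer, has three stages. First, the Knaster–Tarski theorem and transfinite induction are used to show that positional controllers suffice for until formulas over state sets. Second, concrete histories are mapped to histories of the given controller, and the image stays fixed during stutter steps. Third, the map is extended to infinite paths, with a separate argument for *divergent* paths, which eventually remain in one equivalence class.

Related arguments exist for finite parity games. Cranen et al. (2011) transfer strategies between stuttering bisimilar vertices, and also treat divergence separately. Cranen et al. (2016, Lemma 1) pass from general to positional strategies by appeal to memoryless determinacy.

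This paper keeps the idea of Krook et al. of simulating a history of the given controller, but lets that history *advance during stutter steps* whenever it can. Then only two situations arise. If the simulated history can stutter, it is enough to make one safe step. If it cannot, then the given controller leaves the equivalence class in a single step, and a single step is trivially positional. This removes the first stage of the earlier proof. It also removes the divergence argument, because the simulated history always grows without bound.

Some other ingredients are known. Matching two paths by finite blocks goes back to Browne et al. (1988), and merging the decisions of a controller is the standard reason why safety needs no memory. The role of one-step exits is close to Lemma 7 of Cranen et al. (2016), by which a forced exit in a finite game implies a one-step exit from some vertex. The proof that a system is equivalent to its quotient condenses that of Krook et al. (2022). The only result used without proof is the stutter invariance of $\mathrm{LTL}_{\setminus\circ}$.

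Sections 2–4 recall the notation, the relation, and the quotient. Section 5 constructs the controller and states the main theorem, Section 6 gives an example, and Section 7 concludes. The proofs are in the appendix.

## 2 Preliminaries

### 2.1 Transition systems

**Definition 1.** A *transition system* $G=\langle S,\Sigma,\delta,S^\circ,\mathrm{AP},L\rangle$ consists of states $S$, transition labels $\Sigma$, transitions $\delta\subseteq S\times\Sigma\times S$, initial states $S^\circ\subseteq S$, atomic propositions $\mathrm{AP}$, and a state labelling $L\colon S\to2^{\mathrm{AP}}$. A label $\sigma$ is *available* at $x\in S$ if $(x,\sigma,y)\in\delta$ for some $y$. The system is *deadlock-free* if every state has an available label.

None of these sets needs to be finite. For $P\subseteq S$, the finite sequences over $P$ form the set $P^*$, and the nonempty ones form $P^+$. Juxtaposition denotes concatenation of sequences or sets of sequences.

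### 2.2 Relations

For an equivalence relation $\mathcal R$ on $S$, the class of $x$ is $[x]$, and the set of classes is $S/\mathcal R$. A *superblock* is a possibly empty union of classes.

### 2.3 Linear Temporal Logic

$\mathrm{LTL}_{\setminus\circ}$ formulas are built from $\top$ and atomic propositions using $\neg$, $\wedge$, and the until operator $\mathcal U$. They have their usual meaning on infinite sequences of states. Their stutter invariance is used in the following form, in which consecutive sets may coincide.

**Theorem 1** (Baier and Katoen, 2008). *Let $P_0,P_1,\ldots\subseteq S$ be sets on each of which $L$ is constant. Then all sequences in $P_0^+P_1^+P_2^+\cdots$ satisfy the same $\mathrm{LTL}_{\setminus\circ}$ formulas.*

**Definition 2.** Let $P\in S/\mathcal R$. A *step formula* from $P$ is $P\,\mathcal U\,T$ or $P\,\mathcal W\,T$, where the *target* $T$ is a superblock disjoint from $P$. An infinite sequence starting in $P$ satisfies the *strong* formula $P\,\mathcal U\,T$ if it has a prefix in $P^+T$. It satisfies the *weak* formula $P\,\mathcal W\,T$ if it has such a prefix or never leaves $P$.

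### 2.4 Controllers

**Definition 3.** A *controller* for $G$ is a map $C\colon S^+\to2^\Sigma$.

- It is *positional* if $C(\rho)$ depends only on the last state of $\rho$. It is then written as a map on $S$.
- It is *deadlock-free* if, for every $\rho\in S^+$, the set $C(\rho)$ contains a label available at the last state of $\rho$.
- It *permits* a finite or infinite sequence $s_0s_1\cdots$ if each step has a label $\sigma_i\in C(s_0\cdots s_i)$ with $(s_i,\sigma_i,s_{i+1})\in\delta$.
- It *enforces* a formula *from* $s$ if all permitted infinite sequences starting at $s$ satisfy it, and *on* $G$ if it does so from every initial state.

The set of states from which some deadlock-free controller enforces $\psi$ is $\mathcal{EC}_G(\psi)$. The corresponding set for deadlock-free positional controllers is $\overline{\mathcal{EC}}_G(\psi)$.

Under a deadlock-free controller, every permitted finite sequence extends to a permitted infinite one. If such a controller exists, then $G$ is deadlock-free, so the decision $\Sigma$ can serve as a default that never causes deadlock.

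## 3 Robust stutter bisimulation

The definitions in this section and the next are those of Krook et al. (2022).

**Definition 4.** An equivalence relation $\mathcal R$ on $S$ is a *robust stutter bisimulation* on $G$ if, for every class $P$ and all $x,y\in P$:

(i) $L(x)=L(y)$;

(ii) for each step formula $\psi$ from $P$, if $x\in\overline{\mathcal{EC}}_G(\psi)$ then $y\in\overline{\mathcal{EC}}_G(\psi)$.

Two systems are compared through their *union* $G\cup\tilde G$. It is formed componentwise, with the state sets taken to be disjoint.

**Definition 5.** $G$ and $\tilde G$ are *robust stutter bisimilar*, written $G\approx\tilde G$, if some robust stutter bisimulation on $G\cup\tilde G$ relates every initial state of either system to an initial state of the other.

**Remark 1.** Let both systems be deadlock-free. A deadlock-free controller for the union restricts to one for either part, and one for a part extends to the union by the default decision. Positional controllers remain positional. As no transition connects the parts, the permitted sequences starting in the part concerned do not change.

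## 4 Quotient transition system

In the quotient, the controller selects an enforceable step formula, and the disturbance selects an outcome that this formula allows.

**Definition 6.** Let $\mathcal R$ be a robust stutter bisimulation on $G$. The *quotient* $G/\mathcal R$ has the states $S/\mathcal R$. The class $[x]$ is labelled $L(x)$, and the initial states are the classes that meet $S^\circ$. The transition labels are

$$\Sigma_{\mathcal R}=\{\,\psi\mid\psi\text{ is a step formula from a class }P\subseteq\overline{\mathcal{EC}}_G(\psi)\,\}.$$

A label $\psi\in\Sigma_{\mathcal R}$ from $P$ with target $T$ gives a transition from $P$ to each class contained in $T$, and also from $P$ to itself if $\psi$ is weak. There are no other transitions.

The following result is proved in Appendix A.

**Theorem 2.** *Let $\mathcal R$ be a robust stutter bisimulation on a transition system $G$. Then $G\approx G/\mathcal R$. Moreover, $G/\mathcal R$ is deadlock-free if and only if $G$ is.*

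## 5 Constructing a concrete controller

Let $\mathcal R$ be a robust stutter bisimulation on $G$, let $(\tilde s,s)\in\mathcal R$, and let $\tilde C$ be a deadlock-free controller for $G$. This section constructs a controller $C$ that imitates from $s$ what $\tilde C$ does from $\tilde s$.

For a finite sequence $\tilde\rho$ that is permitted by $\tilde C$ and ends in the class $P$, let

$$N(\tilde\rho)=\bigcup\,\{\,Q\in S/\mathcal R\mid\tilde C\text{ permits some sequence in }\tilde\rho\,P^*Q\,\}.\tag{1}$$

It is essential that $Q=P$ is allowed. Thus $P\subseteq N(\tilde\rho)$ exactly when $\tilde C$ permits a stutter step after $\tilde\rho$. The construction rests on one lemma.

**Lemma 3.** *Let $\tilde\rho$ be permitted by $\tilde C$ and end in the class $P$, and let $u\in P$. There is a deadlock-free positional controller under which every permitted infinite sequence starting at $u$ has a prefix in $P^+N(\tilde\rho)$.*

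For all such $\tilde\rho$ and $u$, fix one controller $\overline C\langle\tilde\rho,u\rangle$ as in the lemma. For each class $Q\subseteq N(\tilde\rho)$, also fix one extension $E(\tilde\rho,Q)\in\tilde\rho\,P^*Q$ permitted by $\tilde C$, which exists by (1).

**Definition 7.** A sequence $s_0s_1\cdots$ with $s_0=s$ is divided from left to right into *rounds*. Round $k$ has a first state $u_k$ and a *simulated history* $\tilde\rho_k$.

- Round $0$ starts at position $0$, with $u_0=s$ and $\tilde\rho_0=\tilde s$.
- Round $k+1$ starts at the first position after the start of round $k$, if any, whose state lies in $N(\tilde\rho_k)$. This state is $u_{k+1}$, and $\tilde\rho_{k+1}=E(\tilde\rho_k,[u_{k+1}])$.

The *concrete controller* is

$$C(s_0\cdots s_n)=\begin{cases}\overline C\langle\tilde\rho_k,u_k\rangle(s_n),&\text{if }s_0=s\text{ and position }n\text{ lies in round }k;\\ \Sigma,&\text{if }s_0\ne s.\end{cases}$$

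By the choice of $E$, each $\tilde\rho_k$ is permitted by $\tilde C$ and ends in $[u_k]$. Hence $C$ is defined on all of $S^+$. It is deadlock-free because $G$ and the controllers $\overline C\langle\tilde\rho,u\rangle$ are.

The main theorem and its corollaries can now be stated. They are proved, together with Lemma 3, in Appendix B.

**Theorem 4.** *Let $\mathcal R$ be a robust stutter bisimulation on a transition system $G$, let $(\tilde s,s)\in\mathcal R$, and let $\varphi$ be an $\mathrm{LTL}_{\setminus\circ}$ formula. If a deadlock-free controller $\tilde C$ enforces $\varphi$ from $\tilde s$, then the concrete controller $C$ enforces $\varphi$ from $s$. In particular, $\tilde s\in\mathcal{EC}_G(\varphi)$ implies $s\in\mathcal{EC}_G(\varphi)$.*

**Corollary 5.** *Let $G\approx\tilde G$, where $G$ is deadlock-free. If some deadlock-free controller enforces an $\mathrm{LTL}_{\setminus\circ}$ formula $\varphi$ on $\tilde G$, then some deadlock-free controller enforces $\varphi$ on $G$.*

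**Corollary 6.** *Let $\mathcal R$ be a robust stutter bisimulation on any transition system $G$. An $\mathrm{LTL}_{\setminus\circ}$ formula can be enforced by a deadlock-free controller on $G$ if and only if it can be enforced by one on $G/\mathcal R$.*

**Remark 2.** Krook et al. (2022) state Corollary 5 without requiring $G$ to be deadlock-free. The conclusion implies this condition, so nothing is lost by assuming it. Nor can it be omitted. Let $G$ and $\tilde G$ each consist of one initial state, with equal labels, and let the only transition be a self-loop in $\tilde G$. The union has no deadlock-free controller, so (ii) is vacuous and $G\approx\tilde G$. Yet only $\tilde G$ has a deadlock-free controller enforcing $\top$.

## 6 Example

This example shows how progress is retained even if the controller of a round does not ensure it. Let $G$ have the transitions

$$a_1\xrightarrow{\alpha}a_2,\quad a_1\xrightarrow{\alpha}b,\quad a_2\xrightarrow{\alpha}a_1,\quad a_2\xrightarrow{\beta}b,\quad b\xrightarrow{\alpha}b,$$

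and the classes $A=\{a_1,a_2\}$ and $B=\{b\}$, with $L(a_1)=L(a_2)\neq L(b)$. From both states of $A$, the enforceable step formulas are $A\,\mathcal U\,B$ and $A\,\mathcal W\,B$, so this is a robust stutter bisimulation. Let $\tilde C$ select $\beta$ at $a_2$ and $\alpha$ elsewhere, which forces a visit to $b$. Take $\tilde s=a_1$ and $s=a_2$.

In round $0$, the simulated history is $a_1$, and $N(a_1)=A\cup B$. The controller that always selects $\alpha$ satisfies Lemma 3, although it permits cycling in $A$ forever. If it is chosen, the system moves to $a_1$, and round $1$ starts with the simulated history $a_1a_2$. Now $N(a_1a_2)=B$, so the controller of round $1$ must force a visit to $b$.

## 7 Conclusions

The preservation of $\mathrm{LTL}_{\setminus\circ}$ controllers under robust stutter bisimulation follows from a lemma about a single finite round. The resulting controller consults only finite continuations of the simulated history. In contrast, the construction of Krook et al. (2022) chooses between weak and strong until according to whether the given controller permits an infinite stay in a class.

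The computation of the coarsest robust stutter bisimulation and of the positional controllers is not considered here. For that purpose, the fixpoint characterisations and the refinement algorithm of Krook et al. (2022) remain relevant.

## A Robust stutter bisimulation quotient

**Proof of Theorem 2.** On the union $\hat G=G\cup(G/\mathcal R)$, take the equivalence relation with the classes $P\cup\{P\}$ for $P\in S/\mathcal R$. Identify these classes, and hence their step formulas, with those of $\mathcal R$. Condition (i) and the condition on initial states hold by Definition 6, so for $G\approx G/\mathcal R$ only (ii) remains.

If $G$ is not deadlock-free, then neither $G$ nor $\hat G$ has a deadlock-free controller. Thus (ii) is vacuous, and $\Sigma_{\mathcal R}=\emptyset$, so the quotient is not deadlock-free.

Now let $G$ be deadlock-free. So is the quotient, because $P\,\mathcal W\,(S\setminus P)$ is available at each class $P$. By Remark 1, enforceability in $\hat G$ can be checked within each part. Let $\psi$ be a step formula from $P$. As $\mathcal R$ satisfies (ii), a state $x\in P$ lies in $\overline{\mathcal{EC}}_G(\psi)$ exactly when $\psi\in\Sigma_{\mathcal R}$. It therefore suffices to show

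$$P\in\overline{\mathcal{EC}}_{G/\mathcal R}(\psi)\iff\psi\in\Sigma_{\mathcal R}.$$

If $\psi\in\Sigma_{\mathcal R}$, then $\psi$ is not the unsatisfiable formula $P\,\mathcal U\,\emptyset$, so it is available at $P$. Allowing only $\psi$ at $P$, and all labels elsewhere, enforces $\psi$ from $P$.

Conversely, a deadlock-free positional controller enforcing $\psi$ from $P$ allows some label $\theta\in\Sigma_{\mathcal R}$ available at $P$. It permits a step to each class in the target of $\theta$, so this target is contained in that of $\psi$. If $\theta$ is weak, it also permits staying at $P$ forever, so $\psi$ is weak. Hence $\theta$ implies $\psi$, which gives $\psi\in\Sigma_{\mathcal R}$. ∎

## B Proofs for concrete controller construction

**Proof of Lemma 3.** Let $\tilde u$ be the last state of $\tilde\rho$, and write $N=N(\tilde\rho)$. Let $H$ be the set of sequences in $\tilde\rho\,P^*$ permitted by $\tilde C$, and let $V\subseteq P$ be the set of their last states. Then $\tilde u\in V$. Define a deadlock-free positional controller by

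$$D(x)=\begin{cases}\bigcup\,\{\,\tilde C(\eta)\mid\eta\in H\text{ ends at }x\,\},&\text{if }x\in V;\\ \Sigma,&\text{otherwise.}\end{cases}$$

If $D$ permits a step from $x\in V$ to $y$, then $\tilde C$ permits $\eta y$ for some $\eta\in H$. By (1) and the definition of $V$,

$$y\in N,\qquad\text{and if }y\in P\text{ then }y\in V.\tag{2}$$

As $N$ is a superblock, there are two cases.

- $P\subseteq N$. By (2), $D$ enforces $P\,\mathcal W\,(N\setminus P)$ from $\tilde u$. By (ii), some deadlock-free positional controller enforces this formula from $u$. Its first step from $u$ always ends in $N$, which gives the required prefix.
- $P\cap N=\emptyset$. By (2), $D$ enforces $P\,\mathcal U\,N$ from $\tilde u$, in a single step. By (ii), some deadlock-free positional controller enforces this formula from $u$, which is the claim. ∎

**Proof of Theorem 4.** Let $\pi$ be an infinite sequence starting at $s$ and permitted by $C$. Divide it into rounds, and write $P_k=[u_k]$.

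Suppose that round $k$ starts. Consider the part of $\pi$ from there up to and including the first state of the next round, or the whole remainder if there is no next round. It is permitted by the deadlock-free controller $\overline C\langle\tilde\rho_k,u_k\rangle$, so it is, or extends to, an infinite sequence permitted by this controller. By Lemma 3, that sequence has a prefix in $P_k^+N(\tilde\rho_k)$. Hence round $k+1$ starts no later than the end of this prefix, and all states of round $k$ lie in $P_k$. It follows that there are infinitely many rounds, and

$$\pi\in P_0^+P_1^+P_2^+\cdots.$$

The simulated histories are permitted by $\tilde C$ and satisfy $\tilde\rho_0=\tilde s\in P_0$ and $\tilde\rho_{k+1}\in\tilde\rho_kP_k^*P_{k+1}$. They are therefore ever longer prefixes of an infinite sequence

$$\tilde\pi\in P_0^+P_1^+P_2^+\cdots,$$

which starts at $\tilde s$ and is permitted by $\tilde C$. Thus $\tilde\pi$ satisfies $\varphi$. By (i) and Theorem 1, so does $\pi$. ∎

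**Proof of Corollary 5.** Both systems are deadlock-free, so Remark 1 extends the given controller to $G\cup\tilde G$. Each initial state $s$ of $G$ is related to an initial state of $\tilde G$. Applying Theorem 4 in the union and restricting to $G$ gives a deadlock-free controller $C_s$ that enforces $\varphi$ from $s$. The required controller follows $C_s$ on sequences starting at $s\in S^\circ$, and allows all labels on other sequences. ∎

**Proof of Corollary 6.** By Theorem 2, $G\approx G/\mathcal R$, and either both systems are deadlock-free or neither is. In the first case, Corollary 5 applies in both directions. In the second case, neither system has a deadlock-free controller. ∎
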